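# A Short Proof of the Pruning Theorem for OLAP View and Fat-Index Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asgharzadeh Talebi, Chirkova and Fathi showed that their integer programming model for selecting views and fat indexes under a storage limit keeps its optimal value after a drastic pruning. Apart from the raw-data view, only unions of queries need be kept as views. On each view, one index per maximal chain of query intersections suffices. We give a short, self-contained proof of this theorem under the same assumptions: costs are estimated row counts, view sizes are monotone under inclusion, and an index occupies as much space as its view. The proof ranks the queries by how much of an index they use and takes running intersections in that order. This replaces both index lemmas of the original proof, needs no case analysis, and allows views and indexes to be reduced in a single substitution.

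**Keywords:** OLAP, View selection, Index selection, Integer programming, Dominance

## 1 Introduction

A system for on-line analytical processing (OLAP) speeds up its queries by storing aggregated tables, called views, together with indexes on them. Both kinds of object draw on the same limited storage. The view- and index-selection problem asks which of them to store so that a given workload is answered at least cost.

The number of candidates is large. A database with $k$ attributes has $2^k$ views, and a view with $n$ attributes has $n!$ fat indexes, one for each ordering of its attributes. Asgharzadeh Talebi, Chirkova and Fathi (2013), abbreviated ACF below, formulate an integer program $IP1$ over all these candidates and a smaller program $IP2$ over a subset determined by the workload. Their main theorem says that, in the cost model of Gupta et al. (1997), an optimal solution of $IP2$ is optimal for $IP1$.

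In this article we give a simpler proof of that theorem, with the same hypotheses and conclusion. Each query uses a prefix of an index. List the queries from the longest used prefix to the shortest. The prefix used by the $i$th query then lies in each of the first $i$ queries. Hence any index having the intersection of those $i$ queries as a prefix serves the $i$th query at least as well. These intersections are nested, so one of the indexes kept in $IP2$ has all of them as prefixes.

We discuss earlier work next. Section 2 fixes the cost model and the problem. Section 3 defines the two programs and proves the theorem, and Section 4 concludes.

### 1.1 Related Work

The view lattice comes from Harinarayan et al. (1996), and the cost estimate for indexes from Gupta et al. (1997). Earlier integer programming treatments include Asgharzadeh Talebi et al. (2008), for views and indexes, and Asgharzadeh Talebi et al. (2009), for views alone.

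The two programs, the reduced candidate sets and the theorem below are all due to ACF. Their proof is the only earlier one known to us, and our comparison and statement numbers refer to the manuscript version of their paper. That proof has three parts:

- Observations 1 and 2 reduce the views. Their proofs are deferred to another work.
- Lemma 1 shows that two indexes associated with the same source-sink path in a digraph of query intersections have equal costs.
- Lemma 2 shows that every other index is dominated by one associated with such a path. It finds the longest initial path that the index follows, extends this path, and chooses a new index that keeps the initial attribute order. It then compares the two indexes in three cases, the last of which is subdivided.

We owe to their Lemma 2 the idea of enlarging a prefix to an intersection of queries, and the nodes used there to extend the path are among our running intersections. The simplification is to give every query its own node, lying between the prefix it uses and the query itself. This node shows that the query loses nothing, whichever path through the nodes is taken and whichever index represents that path. The equal-cost lemma, the initial path and the cases are then unnecessary.

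The correspondence between chains of attribute sets and indexes also underlies the work of Jordan et al. (2017), who use Dilworth's theorem to cover a set of searches with the fewest indexes. Intersections of queries appear, as closed itemsets, in the index-selection heuristic of Aouiche et al. (2003). Our proof uses no result from any of these papers.

## 2 Preliminaries

Let $A$ be the finite set of attributes. A *view* is a subset of $A$, the set of all views is $V$, and $A$ itself is the *raw-data view*. The workload $Q$ is a finite collection of *queries*, each identified with its set of attributes. A view $v$ can answer the queries in
$$Q(v)=\{q\in Q: q\subseteq v\}.$$
As in ACF, every attribute of a query is taken to be compared with a constant. Remark 1 removes this convention.

An *index* of $v$ always means a fat index, that is, an ordering of all the attributes of $v$. The set of these is $\Pi(v)$. A *prefix* of $\pi\in\Pi(v)$ is the set of its first $j$ attributes, for some $0\le j\le |v|$. The prefixes are nested and include $\emptyset$, so we may define
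$$p(\pi,q)=\text{the largest prefix of }\pi\text{ contained in }q.$$
ACF denote this set by $v_\pi(q)$.

### 2.1 Cost Model

Each view has a positive size, its number of rows, and sizes are monotone:
$$u\subseteq v\quad\Longrightarrow\quad \operatorname{size}(u)\le\operatorname{size}(v). \tag{1}$$
The view $v$ occupies $\operatorname{size}(v)$ units of storage, and so does each of its indexes. Answering $q\in Q(v)$ from $v$ costs $\operatorname{size}(v)$ without an index. With the index $\pi\in\Pi(v)$ it costs
$$c_q(v,\pi)=\frac{\operatorname{size}(v)}{\operatorname{size}(p(\pi,q))}. \tag{2}$$

### 2.2 Problem Statement

**Definition 1.** A *design* stores a set of views that includes $A$, and a set of indexes of those views. It assigns to each query a stored view containing that query, and at most one stored index of that view. The design is *feasible* if its total storage is at most a given limit $b$. Its *cost* is the sum of the costs of the queries.

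The problem is to find a feasible design of least cost. Storing $A$ is required and suffices to answer every query, so a feasible design exists exactly when $b\ge\operatorname{size}(A)$.

## 3 The Integer Programming Model and its Reduction

### 3.1 Integer Programming Model $IP1$

For $v\in V$ and $\pi\in\Pi(v)$, the binary variables $t_v$ and $x_{v\pi}$ record whether $v$ and $\pi$ are stored. For $q\in Q(v)$, the binary variables $s_{qv}$ and $y_{qv\pi}$ record whether $q$ is assigned to $v$ without an index or with the index $\pi$. Model $IP1$ is

$$
\begin{aligned}
\min\quad & \sum_{q\in Q}\ \sum_{v\supseteq q}\Big[\operatorname{size}(v)\,s_{qv}+\sum_{\pi\in\Pi(v)}c_q(v,\pi)\,y_{qv\pi}\Big]\\
\text{subject to}\quad & \sum_{v\supseteq q}\Big[s_{qv}+\sum_{\pi\in\Pi(v)}y_{qv\pi}\Big]=1\qquad\text{for all }q\in Q,\\
& \sum_{v\in V}\operatorname{size}(v)\Big[t_v+\sum_{\pi\in\Pi(v)}x_{v\pi}\Big]\le b,\\
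& x_{v\pi}\le t_v,\qquad s_{qv}\le t_v,\qquad y_{qv\pi}\le x_{v\pi}\qquad\text{wherever defined},\\
& t_A=1.
\end{aligned}
$$

The constraints restate Definition 1. Thus the feasible solutions are exactly the feasible designs, and the objective is their cost.

### 3.2 Reducing the Size of the Model

#### 3.2.1 Reducing the set of views

**Definition 2.** The set $V'$ consists of $A$ and all unions of one or more queries.

For a view $v\ne A$ containing at least one query, let $v'$ be the union of the queries in $Q(v)$. Put $A'=A$. Directly from these definitions,
$$v'\in V',\qquad v'\subseteq v,\qquad Q(v')=Q(v). \tag{3}$$

#### 3.2.2 Reducing the set of indexes

For a view $u$, the digraph $G_u$ has as nodes $\emptyset$, $u$, and all intersections of one or more queries in $Q(u)$. There is an arc from $w$ to $z$ when $w\subsetneq z$ and no node lies strictly between them. A *source-sink path* runs from $\emptyset$ to $u$. Every nested family of nodes lies on such a path: adjoin $\emptyset$ and $u$, and insert nodes between consecutive members for as long as possible.

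**Definition 3.** For each source-sink path of $G_u$, choose any one index of $u$ that has every node of the path as a prefix. The chosen indexes form the set $\Pi'(u)$.

Such an index is obtained by listing the attributes as they appear along the path, breaking ties arbitrarily. From now on the choices are fixed.

**Lemma 1.** *Let $u$ and $v$ be views with $Q(u)=Q(v)$. For every $\pi\in\Pi(v)$ there is a $\pi'\in\Pi'(u)$ such that $p(\pi,q)\subseteq p(\pi',q)$ for all $q\in Q(v)$.*

**Proof.** The prefixes of $\pi$ are nested, so we can list $Q(v)$ as $q_1,\dots,q_n$ with
$$p(\pi,q_1)\supseteq p(\pi,q_2)\supseteq\dots\supseteq p(\pi,q_n).$$
Put $w_i=q_1\cap\dots\cap q_i$. For $h\le i$ we have $p(\pi,q_i)\subseteq p(\pi,q_h)\subseteq q_h$, and hence
$$p(\pi,q_i)\subseteq w_i\subseteq q_i .$$
The sets $w_i$ are nested nodes of $G_u$, so they lie on a source-sink path. Let $\pi'\in\Pi'(u)$ be the index chosen for that path. Then $w_i$ is a prefix of $\pi'$ contained in $q_i$, so $p(\pi,q_i)\subseteq w_i\subseteq p(\pi',q_i)$. $\square$

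**Example 1.** Let $A=\{1,\dots,9\}$, and take the queries of ACF's Example 3, written as $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,7\}$. For $v=\{1,\dots,8\}$ we have $v'=\{1,\dots,7\}$. The index $\pi=(3,4,8,1,2,5,6,7)$ of $v$ ranks the queries as follows.

| $i$ | $q_i$ | $p(\pi,q_i)$ | $w_i$ |
|---|---|---|---|
| 1 | $\{3,4,5\}$ | $\{3,4\}$ | $\{3,4,5\}$ |
| 2 | $\{1,2,3\}$ | $\{3\}$ | $\{3\}$ |
| 3 | $\{5,6,7\}$ | $\emptyset$ | $\emptyset$ |

The last column lies on the path $\emptyset\to\{3\}\to\{3,4,5\}\to v'$ of $G_{v'}$. The index chosen for this path might be $\pi'=(3,5,4,7,6,2,1)$. It does not have the old prefix $\{3,4\}$, but it gives $q_1$ the larger prefix $w_1$.

### 3.3 Reduced Integer Programming Model $IP2$

Model $IP2$ is $IP1$ with $V'$ in place of $V$ and $\Pi'(v)$ in place of $\Pi(v)$. By setting the omitted variables to zero, we regard each feasible solution of $IP2$ as a feasible solution of $IP1$ with the same cost.

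**Theorem 1 (ACF, Theorem 1).** *Consider an instance in the cost model of Section 2.1 that is feasible, that is, has $b\ge\operatorname{size}(A)$. For any choice of indexes in Definition 3:*

*(i) each optimal solution of $IP2$ is optimal for $IP1$;*

*(ii) some optimal solution of $IP1$ is an optimal solution of $IP2$.*

**Proof.** There are finitely many designs, so we may take one that is optimal for $IP1$. Discard every stored view other than $A$ that contains no query, together with its indexes. No query is assigned to these objects.

Replace each remaining view $v$ by $v'$. Replace each stored index $\pi$ of $v$ by an index $\pi'\in\Pi'(v')$ given by Lemma 1 with $u=v'$. If several replacements coincide, store one copy. Assign each query to the replacements of the view and the index, if any, that it used before. By (3), the result is a design that uses only the candidates of $IP2$.

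By (1) and (3), $\operatorname{size}(v')\le\operatorname{size}(v)$. So neither the total storage nor the cost of any query answered without an index has increased. For a query $q$ that used $v$ and $\pi$, Lemma 1 and (1) give
$$
c_q(v',\pi')=\frac{\operatorname{size}(v')}{\operatorname{size}(p(\pi',q))}
\le\frac{\operatorname{size}(v)}{\operatorname{size}(p(\pi,q))}=c_q(v,\pi).
$$
The new design is therefore feasible for $IP2$ and optimal for $IP1$. Since $IP2$ is a restriction of $IP1$, this design is also optimal for $IP2$, which proves (ii). The two optimal values are then equal, which proves (i). $\square$

**Remark 1.** ACF state without details that their results extend to queries with a GROUP BY clause. In that setting only a subset $\sigma(q)\subseteq q$ is compared with constants, and the denominator in (2) becomes $\operatorname{size}(p(\pi,\sigma(q)))$. Keep the definitions of $Q(v)$, $V'$ and $v'$, and form the intersections in $G_u$ from the sets $\sigma(q)$, $q\in Q(u)$. The proof of Lemma 1, with $\sigma(q_i)$ in place of $q_i$, gives $p(\pi,\sigma(q))\subseteq p(\pi',\sigma(q))$ for all $q\in Q(v)$. The proof of Theorem 1 then applies with the new denominators.

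## 4 Conclusion

We have reproved the theorem of ACF that, in their cost model, the reduced program $IP2$ solves the view- and fat-index-selection problem exactly. The argument is simpler in three respects:

- One pair of inclusions, $p(\pi,q_i)\subseteq q_1\cap\dots\cap q_i\subseteq q_i$, replaces the case analysis for dominance.
- Indexes on the same path never have to be compared, because the argument works for whichever one was chosen.
- One substitution reduces views and indexes together, so the view reduction is proved as well, with no appeal to outside results.
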